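# A short proof of finite termination for the DC piecewise-concave bundle algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract** The bundle algorithm DCPCA of Gaudioso, Giallombardo, Miglionico and Bagirov seeks an approximate critical point of a difference of two finite convex functions on $\mathbb{R}^n$. Its authors proved that it terminates when the initial level set is bounded. We give a simpler proof, which assumes only that the objective is bounded below. It rests on one estimate: the reduction predicted at every trial point is at least a constant determined by the parameters of the algorithm. As a result, serious steps lower the objective by a fixed amount, and null steps at the same iterate occur at points a fixed distance apart. The proof uses no duality, no bound on the search directions, and no convergence of the subproblem values or solutions.

**Keywords** DC optimization · Bundle method · Cutting plane · Finite termination

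**Mathematics Subject Classification** 90C26 · 65K05

## 1 Introduction

We are concerned with the problem

$$\min_{x\in\mathbb{R}^n} f(x),\qquad f=f_1-f_2, \tag{1}$$

where $f_1,f_2:\mathbb{R}^n\to\mathbb{R}$ are convex and possibly nonsmooth. Bundle methods for such difference-of-convex (DC) programs are proposed in [2,4,6,7] and surveyed in [5]. The method of Gaudioso, Giallombardo, Miglionico and Bagirov [4], called DCPCA, combines two quadratic subproblems with a backtracking line search. Their main result [4, Theorem 1] states that it meets its stopping test after finitely many iterations, provided that the level set $S_0=\{x: f(x)\le f(x_0)\}$ of the starting point is bounded.

The proof in [4], the only one we know for this algorithm, has three parts. First, the search directions are bounded by means of quadratic programming duality and the Lipschitz constants of both components near $S_0$. Next, infinite runs of null steps are excluded by showing that the optimal values of the subproblems converge monotonically, extracting a convergent subsequence of their solutions, and passing to the limit in the cuts. Finally, the bound on the directions is used to estimate the decrease at a serious step.

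We work instead with the trial points and the reductions predicted at them. A single lower bound on these reductions (Lemma 1), obtained by comparing feasible points of the subproblems, controls both kinds of step. The algorithm and the ranges of its parameters are those of [4], and the assumption on $S_0$ is weakened to $\inf f>-\infty$.

The idea that cutting planes keep trial points apart is classical, and has its roots in the methods of [1,8]. An explicit form is given in [9, Proposition 1], where the construction is attributed to Ruszczyński. Arguments of this type are applied to the minor iterations of trust-region methods in [10,11], and to polyhedral approximation in global DC optimization in [12,13]. From [4] we retain three observations: the subproblems have nonpositive optimal values, linearizing $f_2$ causes an error of favorable sign, and nonnegative linearization errors allow a cut to be rescaled by the step size. Our contribution is Lemma 1 and its use for serious and null steps alike.

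Section 2 recalls two standard facts. Sections 3 and 4 restate the model and the algorithm of [4]. The proof is in Sect. 5, and Sect. 6 concludes.

## 2 Some preliminary results

Throughout, $\|\cdot\|$ is the Euclidean norm and $\partial$ is the subdifferential of convex analysis.

A finite convex function on $\mathbb{R}^n$ is continuous, and its subgradients at the points of a bounded set form a bounded set [14, Corollary 10.1.1 and Theorem 24.7]. If $g\in\partial f_1(y)$ and $g'\in\partial f_1(y')$ have norm at most $L$, the subgradient inequality at $y'$ gives

$$f_1(y)+g^\top(y'-y)\ \ge\ f_1(y')+(g-g')^\top(y'-y)\ \ge\ f_1(y')-2L\|y'-y\|. \tag{2}$$

Also, a bounded family of points of $\mathbb{R}^n$ whose mutual distances are at least $r>0$ is finite, since it is covered by finitely many cubes of diameter less than $r$.

## 3 The model function

At the current iterate $x_k$ the algorithm holds two finite bundles,

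$$\mathcal B_1=\{(g_i^{(1)},\alpha_i^{(1)}): i\in I\},\qquad \mathcal B_2=\{(g_j^{(2)},\alpha_j^{(2)}): j\in J\}.$$

An element $(g,\alpha)$ of $\mathcal B_p$, $p=1,2$, consists of a subgradient $g\in\partial f_p(y)$ at some point $y$ and its linearization error

$$\alpha=f_p(x_k)-f_p(y)-g^\top(x_k-y)\ \ge 0. \tag{3}$$

Each bundle contains a subgradient computed at $x_k$, so the set $J(0)=\{j\in J:\alpha_j^{(2)}=0\}$ is nonempty. By (3) and the subgradient inequality at $y$, we have $g_j^{(2)}\in\partial f_2(x_k)$ for every $j\in J(0)$.

The model of $f(x_k+d)-f(x_k)$ is

$$H_k(d)=\max_{i\in I}\min_{j\in J}\ell_{ij}(d),\qquad \ell_{ij}(d)=(g_i^{(1)}-g_j^{(2)})^\top d-\alpha_i^{(1)}+\alpha_j^{(2)}.$$

A choice of one index $j_i\in J$ for each $i\in I$ defines the quadratic program

$$\min_{d\in\mathbb{R}^n,\,v\in\mathbb{R}}\ \Big\{v+\tfrac12\|d\|^2\ :\ v\ge \ell_{ij_i}(d)\ \text{ for all } i\in I\Big\}. \tag{4}$$

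It has a unique solution, because eliminating $v$ leaves a strongly convex function of $d$. Every feasible pair satisfies $H_k(d)\le v$. Two choices of indices are used.

- In the *local program*, every $j_i$ belongs to $J(0)$. Its solution is denoted by $(\bar d,\bar v)$.
- In the *away program*, $j_i$ minimizes $\ell_{ij}(\bar d)$ over $j\in J$. Its solution is denoted by $(\hat d,\hat v)$.

In [4] these are called $QP(I)$ and $QP(I,\bar J)$, and the local program uses a single index of $J(0)$. We allow any choice of indices in $J(0)$.

## 4 The algorithm

The input consists of $x_0\in\mathbb{R}^n$ and parameters $\theta,\eta,\varepsilon>0$ and $m,\sigma,\rho\in(0,1)$. The numbers in parentheses are the corresponding lines of [4, Algorithm 1].

**Algorithm DCPCA**

**Step 0** (1–3). Set $k=0$. For $p=1,2$, let $\mathcal B_p$ consist of one pair $(g,0)$ with $g\in\partial f_p(x_0)$.

**Step 1** (4–6). Solve the local program. If $|\bar v|\le\theta$, stop and return $x^*=x_k$.

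**Step 2** (7–17). Set $d_k=\bar d$. If $\bar v\ge\rho H_k(\bar d)$, solve the away program, and if moreover $H_k(\hat d)<H_k(\bar d)$, set $d_k=\hat d$. In all cases set $v_k=H_k(d_k)$ and $t=1$.

**Step 3** (18–25). If the descent test

$$f(x_k+td_k)-f(x_k)\le m\,t\,v_k \tag{5}$$

holds, make the following *serious step*. Set $x_{k+1}=x_k+td_k$ and update the errors (3) to the new iterate. Delete from $\mathcal B_1$ the elements whose error exceeds $\varepsilon$. Add to each $\mathcal B_p$ a pair $(g,0)$ with $g\in\partial f_p(x_{k+1})$. Increase $k$ by one and go to Step 1.

**Step 4** (26–28). If $t\|d_k\|>\eta$, replace $t$ by $\sigma t$ and go to Step 3.

**Step 5** (29–34). If $d_k\ne\bar d$, set $d_k=\bar d$, $v_k=H_k(\bar d)$, $t=1$, and go to Step 3. Otherwise, if $v_k<\bar v$, set $v_k=\bar v$ and go to Step 3.

**Step 6** (35–39). Make a *null step* at the point $y=x_k+td_k$: add to $\mathcal B_1$ a subgradient $g\in\partial f_1(y)$ with its error (3), and go to Step 1.

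The first test of Step 5 is printed in [4] as "$d_k=\hat d$". As the accompanying discussion there shows, it asks whether the alternative direction is in use, and we have written it so that the case $\hat d=\bar d$ is unambiguous.

**Remark 1** The meaning of the stopping test, which is not needed below, is explained in [4, Remark 2]. The multipliers $\lambda_i\ge0$ of the local program sum to one and satisfy

$$-\bar v=\Big\|\sum_{i\in I}\lambda_i\big(g_i^{(1)}-g_{j_i}^{(2)}\big)\Big\|^2+\sum_{i\in I}\lambda_i\alpha_i^{(1)}.$$

Hence, at termination, some $\theta$-subgradient of $f_1$ at $x^*$ lies within distance $\sqrt\theta$ of $\partial f_2(x^*)$.

## 5 Termination properties

We first bound the predicted reduction $-tv_k$ from below by

$$\delta=\min\big\{\theta,\ \sigma\eta\sqrt{\theta/2}\big\}>0.$$

**Lemma 1** *Whenever the test (5) is performed, $-tv_k\ge\delta$.*

*Proof* The pair $(0,0)$ is feasible for the local program by (3), and $(\bar d,H_k(\bar d))$ is feasible for the away program by the choice of its indices. Since $H_k(d)\le v$ at feasible pairs,

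$$H_k(\hat d)+\tfrac12\|\hat d\|^2\ \le\ \hat v+\tfrac12\|\hat d\|^2\ \le\ H_k(\bar d)+\tfrac12\|\bar d\|^2\ \le\ \bar v+\tfrac12\|\bar d\|^2\ \le\ 0, \tag{6}$$

where the first two terms are omitted if the away program is not solved. The pair $(d_k,v_k)$ is one of $(\hat d,H_k(\hat d))$, $(\bar d,H_k(\bar d))$ and $(\bar d,\bar v)$, and the first occurs only if $H_k(\hat d)<H_k(\bar d)$. As the stopping test has failed, (6) gives

$$-v_k\ge\tfrac12\|d_k\|^2\qquad\text{and}\qquad -v_k\ge-\bar v>\theta. \tag{7}$$

This settles the case $t=1$. If $t<1$, then $t$ was produced by Step 4 along the current direction, so $t\|d_k\|>\sigma\eta$. Taking the geometric mean of the two bounds in (7), we obtain

$$-tv_k\ \ge\ t\|d_k\|\sqrt{\theta/2}\ >\ \sigma\eta\sqrt{\theta/2}.\qquad\square$$

This estimate keeps the points of null steps apart.

**Lemma 2** *Only finitely many null steps are made at any one iterate $x_k$.*

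*Proof* By Steps 4 and 5, at a null step we have $(d_k,v_k)=(\bar d,\bar v)$, and the point $x_k+t\bar d$ lies in the closed ball of radius $\eta$ about $x_k$. Let $L>0$ bound the norms of the subgradients of $f_1$ on this ball.

Suppose that a null step at $y$ adds $(g,\alpha)$ to $\mathcal B_1$. Consider any later null step with the same $k$, made at $y'=x_k+t\bar d$, where $t,\bar d,\bar v$ refer to this later step. Nothing has been deleted in between, so the local program contains a constraint giving $\bar v\ge(g-g^{(2)})^\top\bar d-\alpha$ for some $g^{(2)}\in\partial f_2(x_k)$. Multiplying by $t\in(0,1]$ and using $\alpha\ge0$, we get

$$\begin{aligned}
t\bar v&\ \ge\ (g-g^{(2)})^\top(y'-x_k)-\alpha\\
&\ =\ f_1(y)+g^\top(y'-y)-f_1(x_k)-g^{(2)\top}(y'-x_k) &&\text{by (3)}\\
&\ \ge\ f(y')-f(x_k)-2L\|y'-y\| &&\text{by (2) and } g^{(2)}\in\partial f_2(x_k)\\
&\ >\ m\,t\bar v-2L\|y'-y\| &&\text{since (5) failed.}
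\end{aligned}$$

By Lemma 1, it follows that

$$\|y'-y\|>\frac{(1-m)\delta}{2L}. \tag{8}$$

The ball contains only finitely many points so separated. $\square$

The main result follows at once.

**Theorem 1** *Let $f_1,f_2:\mathbb{R}^n\to\mathbb{R}$ be convex and let $x_0\in\mathbb{R}^n$. Assume that $f=f_1-f_2$ is bounded below, as is the case when $S_0$ is bounded. Then, for all $\theta,\eta,\varepsilon>0$ and $m,\sigma,\rho\in(0,1)$, DCPCA stops after finitely many steps at a point $x^*$ where $|\bar v|\le\theta$.*

*Proof* If $S_0$ is bounded, then $\inf f=\inf_{S_0}f$ is finite by continuity.

Each line search (Steps 3–5) is finite, because each branch of Step 5 is taken at most once, and Step 4 reduces $t$ only finitely often along each direction. Thus every failure of the stopping test leads to a serious step or a null step. By (5) and Lemma 1, a serious step lowers $f$ by at least $m\delta$, so there are at most $(f(x_0)-\inf f)/(m\delta)$ serious steps. By Lemma 2, there are then finitely many null steps as well. Hence the stopping test fails only finitely often. $\square$

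**Remark 2** The proof yields an explicit count. Suppose that $L>0$ bounds the norms of the subgradients of $f_1$ at all points within distance $\eta$ of $S_0$; such an $L$ exists if $S_0$ is bounded. By (8), the balls of radius $(1-m)\delta/(4L)$ about the null-step points of one iterate are disjoint. Comparing volumes, we find that Step 1 is executed at most

$$\left(1+\frac{f(x_0)-\inf f}{m\delta}\right)\left(1+\Big(1+\frac{4L\eta}{(1-m)\delta}\Big)^{n}\right)$$

times. This bound is exponential in $n$, and we do not claim that it is sharp. For dimension-free estimates for convex proximal bundle methods, see [3].

**Remark 3** Optimality in the subproblems is used only for the second and fourth inequalities in (6). Termination therefore persists if $(\bar d,\bar v)$ and $(\hat d,\hat v)$ are any feasible pairs satisfying those two inequalities. For such pairs the dual formulas and the monotonicity used in [4] need not hold. The conclusion of Remark 1 remains valid provided that the last local program is solved exactly.

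## 6 Conclusions

Finite termination of DCPCA, for a DC objective bounded below, follows from the estimate $-tv_k\ge\delta$. When the descent test succeeds, the fraction $m$ of the predicted reduction is gained in the objective. When it fails at a null step, the remaining fraction $1-m$ separates the trial point from all earlier null-step points of the same iterate. Each of these can happen only finitely often. The argument relies on keeping all cuts between two serious steps, as DCPCA does, and so it does not cover variants that aggregate the bundle.
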